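# Homological Traps for Stationary Points of Every Index on Periodic Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Each nonzero class $\alpha\in H_k(\mathbb T^d;\mathbb F_2)$ forces a smooth periodic function to have a stationary point at the min–max level of $\alpha$. We determine what these points cost. Fix $d$ and $p\ge1$, and let $f$ have a 1-Lipschitz $p$th derivative. Finding an $\varepsilon$-stationary point whose value is within $\varepsilon$ of the level of $\alpha$ takes

$$\Theta\big(\varepsilon^{-d/(p+1)}\big)$$

queries. The algorithm is deterministic and uses only function values. For $p\ge2$, its output has Morse index $k$ up to an error $\varepsilon$ in the Hessian eigenvalues. The same budget suffices to find $d+1$ points that are $\varepsilon$-stationary and at mutual distance $\Omega(\sqrt\varepsilon)$.

In high dimension, prescribing only the index is almost as expensive. For $p\ge2$, $d\ge9$ and $3\le k\le d-3$, finding any approximate stationary point of index $k$ takes $\Omega(\varepsilon^{-(d-8)/(p+1)})$ randomized queries. The exact exponent of this last problem remains open.

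## 1 Introduction

Once one stationary point of a periodic function has been found, what do the others cost? They exist for topological reasons. Say that a subset of $\mathbb T^d$ *carries* a homology class if it contains a cycle representing that class. For $0\ne\alpha\in H_k(\mathbb T^d;\mathbb F_2)$, the level

$$c(\alpha,f)=\inf\{t:\{f<t\}\text{ carries }\alpha\} \tag{1.1}$$

is a critical value. For a Morse function it is attained at a point of index $k$. These levels underlie the $d+1$ stationary points of the Lusternik–Schnirelmann theorem.

Li [11] finds one $\varepsilon$-stationary point on $\mathbb T^d$ in $O(\varepsilon^{-2(d-1)/(d+1)})$ queries by maintaining an *exact trap*: a box with a pivot lower than its whole boundary. Such a box encloses a local minimum, and it gives no control over saddles.

Sampling does not immediately help. If the $p$th derivative is Lipschitz, a grid of $O(\varepsilon^{-d/(p+1)})$ points determines $f$, and hence (1.1), to accuracy $\varepsilon$. But it determines the gradient only to accuracy $\varepsilon^{p/(p+1)}$, so a critical point of the interpolant need not be an answer. Resolving the gradient everywhere takes a grid of order $\varepsilon^{-d/p}$ points.

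We show that the smaller budget is enough, by changing the kind of trap:

*confine the function between two nearly flat graphs, and make the gap thin faster than it becomes narrow.*

For functions $u\le v$, we maintain a class in $H_k(\{f<v\},\{f<u\})$ that survives when both graphs are raised by $\eta$. Suppose $v-u$ has height $h$ and is supported on a cube of side $R$. Refining the trap changes the derivatives of the graphs by about $h/R^p$, and it costs about $(R^{p+1}/\eta)^{d/(p+1)}$ queries. Both quantities sum geometrically over the scales when

$$h\asymp\varepsilon R^{p+1/2},\qquad \eta\asymp\varepsilon R^{p+3/4}. \tag{1.2}$$

The space between these two exponents absorbs the topological loss at each step, and the degree $k$ never changes. This gives the upper bound $O(\varepsilon^{-d/(p+1)})$ of Theorem 3.1. It is optimal for every class (Theorem 3.5).

That lower bound uses the requirement on the value. Our second lower bound, Theorem 3.6, does without it. For $p\ge2$, $d\ge9$ and $3\le k\le d-3$, the complexity of finding any approximate stationary point of index $k$ lies between

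$$\Omega\big(\varepsilon^{-(d-8)/(p+1)}\big)\quad\text{and}\quad O\big(\varepsilon^{-d/(p+1)}\big). \tag{1.3}$$

Thus the exponent grows with the dimension at rate exactly $1/(p+1)$. For index zero, $p=2$ and Hessian tolerance $\sqrt\varepsilon$, cubic regularization has exponent $3/2$ in every dimension [13].

The nearest algorithms solve a different problem, in which any stationary or KKT point is accepted. They include those of Bubeck and Mikulincer [3] and of Hollender and Zampetakis [10]. Zhou, Sugiyama and Suzuki [17] reach exponent $(d-1)/(p+1)$ on the cube using values alone. Ou, Paudice and Wang [14] show that, for $p=1$ and $d\ge4$, the deterministic exponent on the cube is $2(d-1)/(d+1)$. None of these methods selects a class or an intermediate index. Saddle-search methods such as Pang's [15] do target an index, and are analyzed through convergence properties. For the classes of a point and of the whole torus, (1.1) is global optimization, whose rate is classical [12]. On the hardness side, Bernasconi et al. [2] prove a bound $2^{d^{\Omega(1)}}$ for constrained min–max problems as $d$ grows. We know of no published worst-case exponent for a prescribed intermediate class or index in fixed dimension.

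Several ingredients are borrowed. Detecting critical points by relative homology goes back to Morse and Conley [6]. Locating min–max points and their indices by small perturbations is developed in Ghoussoub's book [7]. Lemma 2.3 is the interleaving argument behind the stability of persistence [5]. Lemma 2.4 is an elementary relative of the exact-sequence and coloring arguments of Buhovsky et al. [4]. The proof of (1.3) draws on the hidden wires of Hirsch, Papadimitriou and Vavasis [9], the butterfly routing of Göös and Rubinstein [8], and Aaronson's relational adversary [1]. Our contributions are the schedule (1.2) and the conversion of a hidden wire into the only source of index-$k$ points, at a loss of eight dimensions.

The results have limits. We count queries, not running time, and the constants depend on $d$ and $p$. We do not close the gap in (1.3), and its lower bound does not cover $k\le2$ or $k\ge d-2$.

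**Organization.** Section 2 introduces homological traps and a finite search problem. Sections 3.1 and 3.2 contain the algorithms, and Sections 3.3 and 3.4 the lower bounds. The hard functions for (1.3) are built in the appendices.

## 2 Levels, indices, and homological traps

Fix integers $d,p\ge1$; all constants may depend on them. Let $\mathcal F_p$ consist of the $C^p$ functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with 1-Lipschitz $p$th derivative. Derivatives of periodic functions have mean zero, so those of orders $1,\dots,p$ are uniformly bounded on $\mathcal F_p$.

A point is *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$. For $p\ge2$, let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\nabla^2f(x)$, with $\lambda_0=-\infty$ and $\lambda_{d+1}=+\infty$. The point has *index $k$ up to $\kappa$* if $\lambda_k\le\kappa$ and $\lambda_{k+1}\ge-\kappa$.

Our algorithms are deterministic and use exact values. Our lower bounds apply to randomized algorithms with success probability $2/3$, even if a query returns the value and all derivatives.

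Coefficients are in $\mathbb F_2$. Besides excision and exact sequences, we use two standard facts [16, Chapter 6].

* **Duality.** For compact sets $Z_1\subset Z_0$ in a $d$-manifold $M$, we have $H_k(M\setminus Z_1,M\setminus Z_0)\cong\check H^{d-k}(Z_0,Z_1)$. In particular, for compact $Z$, the set $\mathbb T^d\setminus Z$ carries $\alpha$ exactly when the Poincaré dual of $\alpha$ vanishes on $Z$.
* **Vietoris–Begle.** A continuous surjection between compact Euclidean sets with convex fibers induces an isomorphism in Čech cohomology.

For continuous $f$ and $u$, write $X_u=\{x:f(x)<u(x)\}$.

**Definition 2.1 (Homological trap).** Continuous functions $u\le v$ form a *$k$-trap of depth $\eta$* for $f$ if the inclusion-induced map

$$H_k(X_v,X_u)\longrightarrow H_k(X_{v+\eta},X_{u+\eta}) \tag{2.1}$$

is nonzero.

A trap of depth $\eta$ is also a trap of every smaller depth. By excision, (2.1) is unchanged when all four sets are intersected with an open neighborhood of $\operatorname{supp}(v-u)$.

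**Lemma 2.2 (Classes give traps).** *If $u\le v$, and $\alpha\in H_k(\mathbb T^d)$ is carried by $X_v$ but not by $X_{u+\eta}$, then $(u,v)$ is a $k$-trap of depth $\eta$.*

*Proof.* Take a cycle in $X_v$ representing $\alpha$. If it vanished in $H_k(X_{v+\eta},X_{u+\eta})$, it would be homologous to a cycle in $X_{u+\eta}$. $\square$

**Lemma 2.3 (Transfer).** *Let $(u,v)$ be a $k$-trap of depth $\eta\ge2\sigma$ for $f$. If $G$ is continuous and $|f-G|\le\sigma$ near $\operatorname{supp}(v-u)$, then $(u+\sigma,v+\sigma)$ is a $k$-trap of depth $\eta-2\sigma$ for $G$.*

*Proof.* On that neighborhood,

$$\{f<u\}\subset\{G<u+\sigma\}\subset\{G<u+\eta-\sigma\}\subset\{f<u+\eta\},$$

and likewise for $v$. So the nonzero map (2.1) factors through the required map for $G$. $\square$

There are two ways to cut a trap. Cutting it into layers divides the depth, while cutting it into disjoint pieces costs nothing.

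**Lemma 2.4 (Splitting).**

*(i) If $u=u_0\le\dots\le u_N=v$ and $(u,v)$ is a $k$-trap of depth $N\eta$, then some pair $(u_{i-1}+\tau_i,u_i+\tau_i)$, where $\tau_i=(N-i)\eta$, is a $k$-trap of depth $\eta$.*

*(ii) Let $w_1,\dots,w_n\ge0$ be continuous with disjoint supports. If $(u,u+\sum w_\nu)$ is a $k$-trap of depth $\eta$, then so is some $(u,u+w_\nu)$.*

*Proof.* Suppose (i) fails, and take $z\in H_k(X_v,X_u)$. We show by downward induction that, after a shift by $\tau_i$, the class $z$ comes from some $z_i\in H_k(X_{u_i+\tau_i},X_{u+\tau_i})$. This is clear for $i=N$. The image of $z_i$ in $H_k(X_{u_i+\tau_i},X_{u_{i-1}+\tau_i})$ dies after a further shift by $\eta$. The exact sequence of the shifted triple then supplies $z_{i-1}$. The group for $i=0$ is zero, so every $z$ dies after a shift by $N\eta$, a contradiction.

For (ii), put $v=u+\sum w_\nu$. The open sets $X_{u+w_\nu}$ cover $X_v$, and any two meet exactly in $X_u$. Subdividing chains gives $H_k(X_v,X_u)=\bigoplus_\nu H_k(X_{u+w_\nu},X_u)$. This decomposition commutes with the shift. $\square$

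The next lemma reads derivatives from a small trap.

**Lemma 2.5 (Vanishing).** *Let $U=U'\times U''\subset\mathbb R^a\times\mathbb R^b$ be a product of open balls, with $a+b=d$. Let $g_1\le g_0$ be continuous on $\overline U$ and equal outside a compact subset of $U$. Put $Y_i=U\cap\{g_i<0\}$. Then $H_k(Y_1,Y_0)=0$ in each of these cases:*

1. *$b=1$ and both functions increase along $U''$;*
2. *both are convex along $U''$, and $k>a$;*
3. *both are concave along $U''$, and $k<b$.*

*Proof.* Let $\pi$ be the projection to $\mathbb R^a$. In the first two cases, $Y_i$ is open with convex fibers. A partition of unity gives a section over $\pi Y_i$, and straight-line homotopy shows that $\pi:Y_i\to\pi Y_i$ is a homotopy equivalence. Hence $H_k(Y_1,Y_0)\cong H_k(\pi Y_1,\pi Y_0)$.

In case 1, whether a fiber is empty is decided near its lower end, where $g_0=g_1$. Thus $\pi Y_0=\pi Y_1$. In case 2, a pair of open subsets of $\mathbb R^a$ has no homology above degree $a$.

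In case 3, the compact sets $Z_i=\overline U\cap\{g_i\ge0\}$ have convex fibers. Excision, duality and Vietoris–Begle give

$$H_k(Y_1,Y_0)\cong\check H^{d-k}(Z_0,Z_1)\cong\check H^{d-k}(\pi Z_0,\pi Z_1).$$

The last group vanishes because $d-k>a$. $\square$

### 2.1 A finite problem with one missing pair

Fix $\ell\ge1$. Let $n\ge3$ be odd and put $N=n^\ell$. Identify an *address* $i\in\{0,\dots,N-1\}$ with the interval $[i/N,(i+1)/N]$. For $0\le a,b\le\ell$, a *cell of shape $(a,b)$* is a product of $n$-adic subintervals of $[0,1]$ of lengths $n^{-a}$ and $n^{-b}$.

**Definition 2.6 (Missing-address problem).** An instance consists of an even address $t$ and a parity-preserving bijection

$$\pi:\{0,\dots,N-1\}\setminus\{t\}\to\{0,\dots,N-2\}$$

such that every cell with $a+b=\ell+1$ contains at most one pair $(i,\pi(i))$. A cell is *thin* if $a+b\ge\ell+1$ or its shape is $(\ell,0)$ or $(0,\ell)$. A query names a thin cell and returns the unique pair in it, if there is one. The task is to find $t$.

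**Lemma 2.7.** *For large $n$, a randomized algorithm for this task needs at least $N/24$ queries.*

*Proof.* Instances exist: take $t=N-1$ and let $\pi$ reverse the base-$n$ digits. This preserves parity because $n$ is odd.

Call two instances adjacent if one arises from the other by replacing a pair $(i,j)$, with $j$ even, by $(t,j)$. This relation is symmetric, and adjacent instances have different answers. Each of the $\ell$ shapes with $a+b=\ell+1$ forbids at most $n^{\ell-a}n^{\ell-b}=N/n$ values of $j$. So every instance has at least $(N-1)/2-\ell N/n\ge N/4$ neighbors.

Run a $T$-query algorithm, with a common seed, on a uniformly random ordered pair of adjacent instances. With probability at least $1/3$ both runs succeed, and then they differ. At the first difference, one of the runs is shown the moved pair. Given its instance and seed, a run is shown at most $T$ pairs, and each corresponds to at most one neighbor. Hence $1/3\le2T/(N/4)$. $\square$

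## 3 Trapping in every degree

### 3.1 The periodic min–max theorem

**Theorem 3.1 (Homological trapping).** *Let $0<\varepsilon\le1$ and $0\ne\alpha\in H_k(\mathbb T^d)$. For every $f\in\mathcal F_p$, a deterministic algorithm uses $O(\varepsilon^{-d/(p+1)})$ value queries and returns $x$ with*

$$\|\nabla f(x)\|\le\varepsilon,\qquad |f(x)-c(\alpha,f)|\le\varepsilon.$$

*If $p\ge2$, then $x$ has index $k$ up to $\varepsilon$.*

*Proof idea.* Expand the gap $v-u$ in B-splines that are $m$ times narrower. Color them so that splines of one color have disjoint supports, and slice each color into $m^{p+1/2}$ layers. Only the number of layers costs depth. The number of colors does not depend on $m$, so a large fixed $m$ gives (1.2).

Fix a perfect square $m$, divisible by $p+3$, with $m^{1/4}\ge2(p+3)^d$. Let $B=\mathbf 1_{[0,1]}^{*(p+2)}$, a $C^p$ function supported on $[0,p+2]$. For $j\ge1$ and $\nu\in(\mathbb Z/m^j\mathbb Z)^d$, let $\beta_{j,\nu}$ be the periodization of $\prod_iB(m^jx_i-\nu_i)$. A *level-$j$ spline of height $h$* is a sum $\sum_\nu t_\nu\beta_{j,\nu}$ with $0\le t_\nu\le h$. We need three properties.

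* The $\beta_{j,\nu}$ sum to one. A level-$j$ spline of height $h$ has derivatives of orders $1,\dots,p$ bounded by $O(hm^{pj})$.
* Distinct indices that are congruent modulo $p+3$ have disjoint supports. We call these $(p+3)^d$ classes *colors*.
* Each $\beta_{j,\nu}$ is a level-$(j+1)$ spline of height one. Indeed, convolving $\mathbf 1_{[0,1)}(x)=\sum_{i=0}^{m-1}\mathbf 1_{[0,1)}(mx-i)$ with itself gives $B(x)=m^{-p-1}\sum B(mx-i_1-\dots-i_{p+2})$. Each shift occurs at most $m^{p+1}$ times.

**Lemma 3.2 (One refinement).** *Let $(u,u+w)$ be a known $k$-trap of depth $\eta\le1$ for $f$. Suppose $u$ is piecewise polynomial, and $w$ is a level-$j$ spline of height $h$ supported in a cube of side $R\le1$. With $O((1+R\eta^{-1/(p+1)})^d)$ queries, one finds a $k$-trap $(u',u'+w')$ of depth $\eta m^{-p-3/4}$ such that*

$$u'=u+\phi+\tau,\qquad w'=t\beta_{j,\nu},\qquad \phi+w'\le w.$$

*Here $\phi$ is a level-$j$ spline of height $h$, the constant $\tau$ lies in $[0,\eta]$, and $0<t\le hm^{-p-1/2}$.*

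*Proof.* Put $N=(p+3)^dm^{p+1/2}$ and $\sigma=\eta/(8N)$. On a grid of spacing $\delta\asymp\sigma^{1/(p+1)}$, interpolate $f$ by tensor-product polynomials of degree $p$ on every cell meeting the cube. Use equally spaced nodes including the endpoints, and set all remaining nodal values to zero. The interpolant $G$ is continuous. By Taylor's theorem its error on the sampled cells is $O(\delta^{p+1})$, which is at most $\sigma$ for a suitable constant in $\delta$. No further queries are made.

By Lemma 2.3, $(u+\sigma,u+w+\sigma)$ is a trap of depth $\eta-2\sigma$ for $G$. Split $w$ by color, and split each color into $m^{p+1/2}$ equal summands. Apply Lemma 2.4(i) to these $N$ layers, and then Lemma 2.4(ii) to the selected layer. Some single B-spline in some layer gives a trap for $G$ of depth $(\eta-2\sigma)/N$. The algorithm finds one by testing the finitely many candidates, each of which involves only known semialgebraic sets.

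Transfer this trap back to $f$. The total shift is at most $\eta$, and the new depth is

$$\frac{\eta-2\sigma}{N}-2\sigma\ \ge\ \frac{\eta}{2N}\ \ge\ \eta m^{-p-3/4}.\qquad\square$$

**Lemma 3.3 (Localization).** *There is a constant $C_0\ge1$ with the following property. Let $(u_0,u_0+w_0)$ be a known $k$-trap of depth $\eta$. Suppose that $w_0$, and $u_0$ up to an additive constant, are level-one splines of height $h$, where $0<\eta\le h\le1$. Then $O(\eta^{-d/(p+1)})$ queries find a $C_0h$-stationary point $x\in\operatorname{supp}w_0$ with*

$$\min u_0-\eta\le f(x)\le\max(u_0+w_0)+3\eta. \tag{3.1}$$

*For $p\ge2$, it has index $k$ up to $C_0h$.*

*Proof.* Apply Lemma 3.2 for $j=1,2,\dots$. The input to step $j$ has parameters

$$h_j=hm^{-(j-1)(p+1/2)},\qquad \eta_j=\eta m^{-(j-1)(p+3/4)},\qquad R_j=O(m^{-j}).$$

Stop when the support has diameter $\rho\le c\eta$, for a small constant $c$. This takes $O(1+\log(1/\eta))$ steps, at a total cost of

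$$\sum_jO\Big(1+\big(\eta^{-1}m^{-j/4}\big)^{d/(p+1)}\Big)=O\big(\eta^{-d/(p+1)}\big).$$

The final trap $(u,v)$ satisfies $u_0\le u\le v\le u_0+w_0+2\eta$. The derivatives of $u$ and $v$ of orders $1,\dots,p$ are $O(\sum_jh_jm^{pj})=O(h)$.

Return any $x\in\operatorname{supp}(v-u)$, which is contained in $\operatorname{supp}w_0$. Since $X_v\ne X_u$, the support contains a point $y$ with $u(y)\le f(y)<v(y)$. Also $|f(x)-f(y)|\le\eta$ when $c$ is small. This proves (3.1).

Put $g_0=f-u$ and $g_1=f-v$. Within distance $4\rho$ of $x$, their gradients differ from $\nabla f(x)$ by $O(h)$. For $p\ge2$, their Hessians differ from $\nabla^2f(x)$ by $O(h)$. Take $C_0$ larger than the implied constants, and use Lemma 2.5 on an orthogonal product of balls of radius $2\rho$ centered at $x$.

* If $\|\nabla f(x)\|>C_0h$, case 1 applies along $\nabla f(x)$.
* If $\lambda_k>C_0h$, case 2 applies along the top $d-k+1$ eigenvectors.
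* If $\lambda_{k+1}<-C_0h$, case 3 applies along the bottom $k+1$ eigenvectors.

Each would give $H_k(X_v,X_u)=0$, which is impossible for a trap. $\square$

*Proof of Theorem 3.1.* Set $\eta=\varepsilon/(20C_0)$ and interpolate $f$ on the whole torus to accuracy $\eta$. The level (1.1) is 1-Lipschitz in the uniform norm, so we obtain $\hat c$ with $|\hat c-c(\alpha,f)|\le\eta$. By Lemma 2.2, the constants $(\hat c-3\eta,\hat c+2\eta)$ form a $k$-trap of depth $\eta$. Apply Lemma 3.3 with $h=5\eta$. It gives the derivative bounds, and (3.1) gives $|f(x)-c(\alpha,f)|\le6\eta$. $\square$

### 3.2 Finding $d+1$ distinct points

Different classes may have the same level, and Theorem 3.1 may then return the same point twice. In that situation, we can make the gap vanish near the points already found.

**Theorem 3.4 (Separated stationary points).** *For $f\in\mathcal F_p$ and $0<\varepsilon\le1$, a deterministic algorithm uses $O(\varepsilon^{-d/(p+1)})$ value queries and returns $d+1$ points that are $\varepsilon$-stationary and at mutual distance $\Omega(\sqrt\varepsilon)$.*

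*Proof.* Let $\alpha_i=[\mathbb T^i\times\{0\}]$, and let $\omega_i$ be the $i$th coordinate cohomology class, so that $\alpha_i\frown\omega_i=\alpha_{i-1}$. We use the classical Lusternik–Schnirelmann observation. If $V,D$ are open, $V\cup D$ carries $\alpha_i$, and $\omega_i$ vanishes on $D$, then $V$ carries $\alpha_{i-1}$. To see this, lift $\omega_i$ to $H^1(V\cup D,D)\cong H^1(V,V\cap D)$ and take the relative cap product. With $D=\emptyset$, it shows that the levels $c_i=c(\alpha_i,f)$ are nondecreasing.

Keep $\eta=\varepsilon/(20C_0)$, and compute estimates $\hat c_i$ to accuracy $\eta$. We choose $x_0,\dots,x_d$ in order, maintaining $f(x_i)\le c_i+6\eta$.

If $i=0$ or $\hat c_i-\hat c_{i-1}>15\eta$, run the preceding algorithm on $\alpha_i$. For $j<i$ it gives $f(x_i)\ge c_i-6\eta>f(x_j)+\eta$. The distance $\Delta$ between the two points therefore satisfies $\eta\le\varepsilon\Delta+O(\Delta^2)$, so $\Delta=\Omega(\sqrt\varepsilon)$.

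Otherwise, put $a=\hat c_{i-1}-3\eta$ and $b=\hat c_i+2\eta$, so that $\eta\le b-a\le20\eta$. Let $\chi$ be the sum of those $\beta_{1,\nu}$ whose supports come within $1/m$ of an earlier point. The set $D=\{\chi>0\}$ lies in at most $d$ cubes of side $(2p+6)/m$. Its projection to the $i$th circle is therefore not onto, and $\omega_i$ vanishes on $D$. Define

$$u_0=a+(b-a)\chi,\qquad w_0=(b-a)(1-\chi).$$

The set $X_{u_0+\eta}\subset X_{a+\eta}\cup D$ cannot carry $\alpha_i$, because $a+\eta<c_{i-1}$. The set $X_b$ does carry it. Lemmas 2.2 and 3.3 give an $\varepsilon$-stationary point $x_i$ with $f(x_i)\le c_i+6\eta$. It lies in $\operatorname{supp}w_0$, hence at distance at least $1/m$ from the earlier points. $\square$

### 3.3 Why the whole volume must be sampled

**Theorem 3.5 (Optimality for every class).** *For every nonzero $\alpha\in H_k(\mathbb T^d)$ and all small $\varepsilon$, finding $x$ with $|f(x)-c(\alpha,f)|\le\varepsilon$ requires $\Omega(\varepsilon^{-d/(p+1)})$ randomized queries on $\mathcal F_p$.*

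*Proof idea.* We block $\alpha$ by a connected ridge that winds through the entire torus. One puncture anywhere lets the class through.

*Proof.* The case $k=d$ follows from $k=0$ by negating $f$, so let $k<d$. The Poincaré dual of $\alpha$ is nonzero on some coordinate $(d-k)$-torus, say the one in directions $k+1,\dots,d$.

Use the grid of spacing $1/n$, with $n\ge4$ even. In the first $k$ directions, fix a Hamiltonian grid path that does not wrap around. Traverse it alternately forward and backward, taking one step in direction $k+1$ after each traversal. This is a simple cycle $\gamma\subset\mathbb T^{k+1}$, homotopic to the last coordinate circle. So $\Sigma=\gamma\times\mathbb T^{d-k-1}$ is a closed connected manifold with $n^d$ top cells, and the dual of $\alpha$ is nonzero on it. Removing an open top cell $\sigma$ leaves a complex $\Sigma_\sigma$ with $H^{d-k}(\Sigma_\sigma)=0$.

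Measure distances in $\ell^\infty$. For a subcomplex $K$, mollify the indicator of its $1/(6n)$-neighborhood with a kernel of radius $1/(8n)$, and multiply by $3\varepsilon$. The resulting function $f_K$ lies in $\mathcal F_p$ for a suitable $n\asymp\varepsilon^{-1/(p+1)}$. It equals $3\varepsilon$ on $K$, and it vanishes outside the closed $1/(3n)$-neighborhood $K^+$.

By duality, $c(\alpha,f_\Sigma)\ge3\varepsilon$. On the other hand, collapsing the $1/(3n)$-neighborhoods of the grid values in each coordinate is homotopic to the identity and maps $K^+$ into $K$. Hence the dual of $\alpha$ vanishes on $\Sigma_\sigma^+$, and $c(\alpha,f_{\Sigma_\sigma})=0$.

After one more query at its output, a successful algorithm distinguishes $f_\Sigma$ from $f_{\Sigma_\sigma}$. These functions differ only near $\sigma$. For each seed, a run on $f_\Sigma$ with $T$ queries is changed by only $O(T)$ of the $n^d$ punctures. Averaging over $\sigma$ gives $T=\Omega(n^d)$. $\square$

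### 3.4 Why the index alone is nearly as expensive

**Theorem 3.6 (Prescribed index).** *Let $p\ge2$, $d\ge9$ and $3\le k\le d-3$. There is a constant $c>0$ such that, for all small $\varepsilon$, finding an $\varepsilon$-stationary point of index $k$ up to $c\,\varepsilon^{(p-1)/(p+1)}$ requires*

$$\Omega\big(\varepsilon^{-(d-8)/(p+1)}\big)$$

*randomized queries on $\mathcal F_p$.*

For small $\varepsilon$, this tolerance exceeds both the tolerance $\varepsilon$ achieved in Theorem 3.1 and the customary $\varepsilon^{(p-1)/p}$. So (1.3) holds for either.

*Proof idea.* We replace each saddle of index $k$ by a circular family of saddles whose value always decreases along the circle. Such a family must fail somewhere. We arrange that it fails only where a purported contraction of $S^2$ leaves the sphere, and that this place encodes the missing address. Eight dimensions hold the family, and each remaining dimension stores one digit.

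The construction is summarized in the next statement, which is proved in Appendix B.

**Proposition 3.7 (A hidden saddle).** *Let $d=\ell+8$ with $\ell\ge1$, and let $3\le k\le d-5$. There are a nondegenerate quadratic form $Q_\infty$ of index $k$ and constants $c_1,c_2,C>0$ such that every instance of Definition 2.6 gives a smooth $\Phi:\mathbb R^d\to\mathbb R$ with these properties.*

1. *Outside the ball of radius $C$, we have $\Phi=Q_\infty$. Inside it, derivatives of order $q\le p+1$ are $O(n^q)$.*
2. *On the closed ball of radius $c_1$, the function is independent of $n$ and of the instance. Its only critical point there is the origin, which is nondegenerate of index $k+2$.*
3. *From any point outside that ball with $\|\nabla\Phi\|\le c_2$, one can compute $t$ without queries.*
4. *One cell query determines the germ of $\Phi$ at any given point.*

*Proof of Theorem 3.6.* Negation exchanges the indices $k$ and $d-k$, so we may assume $k\le d-5$. Start from $\sum_i\cos2\pi x_i$. Near each critical point of index $k$, a fixed rescaled Morse chart writes this function as a constant plus a positive multiple of $Q_\infty$, on a ball of radius $2C$. Choose the charts disjoint, and replace $Q_\infty$ by the same $\Phi$ in each. Call the result $F$.

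Apart from points that reveal $t$, the gradient of $F$ is bounded below outside finitely many fixed balls. On each of these balls, $F$ is a fixed function with a single critical point, which is nondegenerate and has index different from $k$.

We now sharpen those critical points. In coordinates centered at one of them, replace $F$ by $F\circ\Psi$, where

$$\Psi(x)=x+\kappa\,\chi(x)\,\frac{nx}{\sqrt{1+n^2\|x\|^2}}.$$

Here $\chi$ is a fixed radial cutoff, supported in the ball and equal to one near zero, and $\kappa$ is a small constant. The last fraction has a positive semidefinite Jacobian, so the symmetric part of $D\Psi$ is at least $I/2$. Thus $\Psi$ is a diffeomorphism of the ball, and its derivatives of order $q$ are $O(n^q)$.

Suppose $\|\nabla(F\circ\Psi)(x)\|\le\gamma$ for a small constant $\gamma$. Then $\|\Psi(x)\|=O(\gamma)$, and hence $n\|x\|=O(\gamma)$. The chain rule gives

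$$\nabla^2(F\circ\Psi)(x)=(1+\kappa n)^2\big(\nabla^2F(0)+O(\gamma)\big).$$

If $\gamma$ is small enough, $x$ does not have index $k$ up to $\gamma n^2$.

For the modified function, therefore, every $\gamma$-stationary point of index $k$ up to $\gamma n^2$ reveals $t$. Multiply the function by $\mu\asymp n^{-p-1}$ to place it in $\mathcal F_p$, and take the largest odd $n$ with $\gamma\mu\ge\varepsilon$. Then $n\asymp\varepsilon^{-1/(p+1)}$ and $\gamma\mu n^2\asymp\varepsilon^{(p-1)/(p+1)}$. Each query is simulated by one cell query, so Lemma 2.7 gives the bound $\Omega(n^{d-8})$. $\square$

## 4 What the two kinds of trap have in common

Both kinds of trap choose the sampling accuracy from the current scale, and in both the first scale dominates the cost. Table 1 lists the differences.

**Table 1: Exact and homological traps.**

| | Exact trap [11] | Homological trap |
|---|---|---|
| certificate | pivot below a boundary | relative class that survives a shift |
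| use of periodicity | a seam | a homology class |
| region sampled | a separator | the support of the gap |
| sampling error removed by | descent | spending depth |
| point enclosed | a local minimum | an approximate stationary point of index $k$ |

Descent keeps the exponent of the exact-trap method below two in every dimension. Theorem 3.6 shows that, for $p\ge2$, nothing can play the same role once index three is prescribed. Two questions remain.

1. **Can separators replace volume when only the index is prescribed?** An exponent $(d-1)/(p+1)$ is consistent with (1.3). Our transfer lemma needs samples throughout the support of the gap.
2. **Must $d+1$ separated points be expensive?** Neither lower bound applies to Theorem 3.4, whose output may consist of points of any levels and indices.

## A A contraction of the sphere with one hidden defect

The appendices keep the notation of Section 2.1 but not that of Section 3.1. Fix $e\in S^2$, and write $\hat w=w/\|w\|$. All constants are independent of $n$ and of the instance.

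**Lemma A.1.** *Let $(s,w,x)\in[0,1]\times\mathbb R^3\times\mathbb R^\ell$. There is a smooth map $r(s,w,x)\in\mathbb R^\ell$, independent of the instance. For each instance there is also a smooth map $g(s,w,x)\in\mathbb R^3$ with $\|g\|\le1$, defined where $\|w\|>1/3$ and $\|r\|<1/5$. They have the following properties.*

*(a) Near $s=0$ we have $r=x$ and $g=\hat w$. Near $s=1$ we have $r=x$ and $g=e$.*

*(b) We have $|r_i-x_i|\le2$. Derivatives of $r-x$ and $g$ of order $q\le p+1$ are $O(n^q)$. For $\|w\|\ge1$, both maps depend on $w$ only through $\hat w$. Where $|x_i|>2$, the map $r-x$ does not depend on $x_i$.*

*(c) At each time, one of two alternatives holds:*

* *$\partial_sr=0$ and $\|\partial_sg\|=O(1)$; or*
* *$\partial_sg=0$, only one component $r_i$ changes, $|\partial_sr_i|=O(1)$, and neither $g$ nor $r-x$ depends on $x_i$.*

*(d) One cell query determines the germ of $g$ at a point. From any point near which $\|g\|$ is not identically one, $t$ can be computed without queries.*

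*Proof.* We use a bounded number of stages, each reparametrized to be stationary near its ends.

**A planar homotopy.** Let $(\xi,\zeta)$ be stereographic coordinates of $\hat w$. Fix a smooth map $\mathsf b_0:\mathbb R^2\to S^2$ that equals $e$ outside $[1/4,3/4]^2$ and has degree one as a function of $\hat w$. Put $\mathsf b_1(\xi,\zeta)=\mathsf b_0(1-\xi,\zeta)$. A *bubble* is an affinely rescaled copy of one of these maps in a cell.

We deform $\mathsf b_0$ to $e$ through fields $\mathsf g$ on $[0,1]^2$ that equal $e$ near the boundary. A stage with parameter $\lambda$ has *resolution $(a,b)$* if its derivatives up to order $p+1$ in the variables $(n^a\xi,n^b\zeta,\lambda)$ are $O(1)$.

1. *Split.* Let $Z:[0,1]\to[0,1]$ be the zigzag with $N$ equal laps from $0$ to $1$. Smooth its corners at scale $1/N$, within the ranges $Z<1/8$ and $Z>7/8$. Use the homotopy $\mathsf b_0((1-\lambda)\xi+\lambda Z(\xi),\zeta)$. It ends with a bubble $\mathsf b_{i\bmod2}$ in vertical stripe $i$, for every address $i$. The resolution is $(\ell,0)$.

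2. *Erase.* Interpolate the bubble in stripe $t$ linearly to $e$, again at resolution $(\ell,0)$. This is the only place where $\mathsf g$ leaves the sphere.

3. *Route.* Pass through the thin shapes
$$(\ell,0),\ (\ell,1),\ (\ell,2),\ (\ell-1,2),\ (\ell-1,3),\ \dots,\ (2,\ell),\ (1,\ell),\ (0,\ell).$$
For $\ell=1$ the list is $(1,0),(1,1),(0,1)$. At each shape, bubble $i$ occupies the cell containing $(i,\pi(i))$. Its consecutive cells are nested and differ in one coordinate.

   Fix a smooth nondecreasing clamp that is the identity on $[1/4,3/4]$, zero below $1/8$, and one above $7/8$. Apply it to the affine coordinate of each of the two cells; this does not change the bubbles. Then interpolate linearly between the two clamped coordinates. The homotopy stays inside the larger cell, which is thin, so different bubbles do not meet. Its resolution is the finer of the two shapes.

4. *Cancel.* Horizontal stripes $2j$ and $2j+1$ now hold bubbles of opposite degrees. Remove each such pair by a rescaled copy of one fixed null-homotopy. The resolution is $(0,\ell)$.

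In every stage, the germ of $\mathsf g$ at a point is determined by the content of one thin cell.

**Storing digits.** The field $\mathsf g$ oscillates at scales as small as $n^{-\ell}$. The coordinates $x_i$ allow us to read it with derivatives of size only $n^q$.

Let $\theta(\tau)$ be $\frac12-\frac32\cos(\pi n\tau)$ times a fixed cutoff, equal to one near $[0,1]$ and supported in $(-2,2)$. Fix a smooth nondecreasing $S$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$, and put

$$\Pi_1(\tau)=\frac1n\sum_{j=0}^{n-1}S(n\tau-j).$$

For $a\ge2$, define $\Pi_a(\tau_1,\dots,\tau_a)$ on the set where $|\tau_{i+1}-\theta(\tau_i)|<1/5$ for all $i$. It is zero for $\tau_1\le0$ and one for $\tau_1\ge1$. For $\tau_1\in[j/n,(j+1)/n]$ with $0\le j<n$, set

$$n\Pi_a=\begin{cases}j+\Pi_{a-1}(\tau_2,\dots,\tau_a),&j\text{ even},\\ j+1-\Pi_{a-1}(\tau_2,\dots,\tau_a),&j\text{ odd}.\end{cases}$$

Near $\tau_1=j/n$, we have $\tau_2<0$ for even $j$ and $\tau_2>1$ for odd $j$. Both adjacent formulas then give the constant $\Pi_a=j/n$. So $\Pi_a$ is smooth, and induction gives, for $q\ge1$,

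$$\|D^q(n^a\Pi_a)\|=O(n^q),\qquad |\Pi_{a+1}-\Pi_a|\le n^{-a}. \tag{A.1}$$

Arrange the coordinates in two stacks, $(\xi,x_1,x_2,\dots)$ and $(\zeta,x_\ell,x_{\ell-1},\dots)$. An unused coordinate has $r_i=x_i$. A coordinate in a stack, with predecessor $\tau$, has

$$r_i=x_i-\psi(w)\theta(\tau).$$

The fixed smooth cutoff $\psi$ equals one where $\|w\|\ge1/3$ and $(\xi,\zeta)\in[-1,2]^2$. It vanishes near $w=0$ and near the pole of the chart, and it is radially constant for $\|w\|\ge1$. When the stacks have lengths $a,b\ge1$, put

$$g=\mathsf g\big(\Pi_a(\xi,x_1,\dots),\ \Pi_b(\zeta,x_\ell,\dots)\big) \tag{A.2}$$

for $(\xi,\zeta)\in(-1,2)^2$. This equals $e$ when $(\xi,\zeta)\notin(0,1)^2$, so it extends by $e$.

**The schedule.** Start with $r=x$. Deform $\hat w$ to $\mathsf b_0(\xi,\zeta)$ through unit fields, which is possible because both have degree one. Then move $(\xi,\zeta)$ linearly to $(\Pi_1(\xi),\Pi_1(\zeta))$.

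Run each planar stage of resolution $(a,b)$ through (A.2), with stack lengths $\max(a,1)$ and $\max(b,1)$. These sum to at most $\ell+2$, so the stacks are disjoint. By (A.1), the derivative bounds and the first alternative of (c) hold.

Between stages, $\mathsf g$ is frozen, and its resolution in each coordinate is at most that of both neighboring stages. Change the stack lengths one step at a time, shortening before lengthening. To lengthen a stack from $a$ to $a+1$, first turn on the term $\psi\theta$ in the new coordinate, leaving the formula for $g$ unchanged. This is the second alternative of (c). Then interpolate linearly from $\Pi_a$ to $\Pi_{a+1}$ in (A.2). The frozen field has resolution at most $a$ in this coordinate, so (A.1) gives $\|\partial_sg\|=O(1)$. To shorten a stack, reverse these two steps. At the end, return both stacks to length one.

Properties (a)–(c) now follow from the formulas. The arguments of $\mathsf g$ in (A.2) do not depend on the instance. Unless $g$ is locally a unit field, the first argument lies in the interior of stripe $t$. This gives (d). $\square$

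## B A loop of saddles that only descends

We prove Proposition 3.7. Write $z=(w,y)\in\mathbb R^3\times\mathbb R^3$ and $\langle y\rangle=\sqrt{1+\|y\|^2}$. Let $\nu$ be a smooth step, zero on $[0,1/2]$ and one on $[1,\infty)$. Let $\chi$ be a smooth even cutoff, equal to one on $[-1/20,1/20]$ and supported in $(-1/10,1/10)$. Both take values in $[0,1]$.

**Two comparison functions.** Put

$$Q(z)=\|w\|^2-2\|y\|^2,\qquad P[g]=48\big(\langle y\rangle-\nu(\|w\|)\,y\cdot g\big),$$

$$P_-=-48\,y\cdot e,\qquad P_+=48\big(3+2\langle w-y\rangle\big).$$

Then

$$P[e]\ge P_-,\qquad P[\hat w]\le P_+. \tag{B.1}$$

The first inequality holds because $\langle y\rangle+(1-\nu)\,y\cdot e\ge0$. For the second, $P[\hat w]/48$ is at most $1+2\|w-y\|$ when $\|w\|\ge1$. When $\|w\|\le1$, it is at most $1+2\|y\|\le3+2\|w-y\|$.

In the variables $v=w-y$ and $y$, we have $Q=\|v\|^2+2v\cdot y-\|y\|^2$. So $Q+(1-\lambda)P_-+\lambda P_+$ is strongly convex in $v$ and strongly concave in $y$. It has a unique critical point, which is nondegenerate, and its critical value $c(\lambda)$ is smooth. The critical points for $\lambda=0$ and $\lambda=1$ are $(w,y)=(0,-12e)$ and $(0,0)$. Hence

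$$c(0)=288,\qquad c(1)=240.$$

**The loop.** Define $W_s$ for $0\le s\le4$, with each piece stationary near its ends:

* on $[0,1]$, take $P[g]$ with $g$ from Lemma A.1;
* on $[1,2]$, move linearly from $P[e]$ to $P_-$;
* on $[2,3]$, take $(1-\lambda)P_-+\lambda P_++288-c(\lambda)$, with $\lambda$ running from zero to one;
* on $[3,4]$, move linearly from $P_++48$ to $P[\hat w]+48$.

Then $W_s-12s$ extends smoothly with period four. For $1\le s\le4$,

$$\partial_sW_s\le0\quad\text{at every critical point of }Q+W_s. \tag{B.2}$$

On $[1,2]$ and $[3,4]$ this follows from (B.1). On $[2,3]$ it holds because the critical value is constant.

Choose signs $\sigma_1,\dots,\sigma_\ell$, exactly $k-3$ of them negative. Let $D$ be smooth and 4-periodic, with $D(s)=-12s$ on $[0,1]$. Set $r=x$ for $s\in[1,4]$, and define

$$V_s(z,x)=Q(z)+M_1\sum_i\sigma_ir_i^2+\chi(\|r\|)\big(W_s-12s-D(s)\big)+D(s).$$

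The factors $\chi$ and $\nu$ ensure that $g$ is used only inside its domain. We claim that, for a large constant $M_1\ge1$ and on every fixed bounded set of $(z,x)$,

$$\|\nabla_{s,z,x}V\|\ge c>0\quad\text{except at points that reveal }t. \tag{B.3}$$

For $s\in[1,4]$, the function $V$ is fixed, so by compactness it suffices to exclude critical points. The $y$-gradient of $W_s$ is bounded, and so is its radial $w$-derivative for $\|w\|\ge1$. Thus $\nabla_zV=0$ bounds $z$ independently of $M_1$. For large $M_1$, the equation $\nabla_xV=0$ then forces $\|x\|<1/20$. There $\chi=1$, and (B.2) gives $\partial_sV\le-12$.

For $s\in[0,1]$, we have

$$V=Q+M_1\sum_i\sigma_ir_i^2+\chi(\|r\|)P[g]-12s.$$

Consider a point that does not reveal $t$. Under the first alternative of Lemma A.1(c), put $\Omega=g\times\partial_sg$, or $\Omega=0$ outside the domain of $g$. Since $g$ is locally a unit field, $\partial_sg=\Omega\times g$. Rotating $y$ together with $g$ preserves $\|y\|$ and $y\cdot g$, so

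$$\big(\partial_s+(\Omega\times y)\cdot\nabla_y\big)V=-12.$$

Under the second alternative,

$$\big(\partial_s-(\partial_sr_i)\,\partial_{x_i}\big)V=-12.$$

Both directions have bounded length, which proves (B.3).

**Growth at infinity.** Put $Q_1=Q+M_1\sum_i\sigma_ix_i^2$, $E_s=V_s-Q_1$ and $R=\|(z,x)\|$. Then $|E_s|=O(1+R)$. Suppose the largest of the blocks $w,y,x_1,\dots,x_\ell$ has norm at least three, and let $\partial$ be the outward radial derivative in that block. Then

$$|\partial Q_1|\ge2R/\sqrt d,\qquad |\partial E_s|=O(1). \tag{B.4}$$

For the blocks $w$ and $y$, the second bound follows from the formulas and Lemma A.1(b). For the block $x_i$, we have $|r_i|\ge1$, so $\chi(\|r\|)$ vanishes nearby and $|\partial E_s|=2M_1|r_i-x_i|$.

**Closing the loop.** Give $\omega\in\mathbb R^2$ polar coordinates $\varrho\ge0$ and $s\in\mathbb R/4\mathbb Z$. Fix a smooth radial function $H$ that equals $\varrho^2$ for large $\varrho$, and whose critical set consists of the unit circle and a nondegenerate maximum at the origin. On $\mathbb R^2\times\mathbb R^6\times\mathbb R^\ell=\mathbb R^d$, define

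$$\Phi=Q_1+M\varrho^2+M\chi(R/L')\,(H-\varrho^2)+\chi(\varrho-1)\,\chi(R/L)\,E_s.$$

Choose the large constants in the order $L$, $M$, $L'\ge L$. There are four regions.

* Where $R\ge L/20$, (B.4) gives $|\partial\Phi|\ge2R/\sqrt d-O(1)-O(M/L')\ge1$.
* Where $R\le L/20$ and $|\varrho-1|\le1/20$, we have $\Phi=V_s+MH$, and (B.3) applies.
* Where $R\le L/20$ and $1/20\le|\varrho-1|\le1/10$, the term $MH$ dominates the $\varrho$-derivative, so $|\partial_\varrho\Phi|\ge1$.
* In the remaining region, $\Phi=Q_1+MH$ is a fixed function. Its only critical point there is the origin, which is nondegenerate of index $k+2$. Its gradient is bounded below away from the origin.

This proves properties 2 and 3. Outside a fixed ball, $\Phi$ equals $Q_\infty=Q_1+M\|\omega\|^2$, a nondegenerate form of index $k$. Lemma A.1(b) gives the derivative bounds in property 1, and Lemma A.1(d) gives property 4. $\square$
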